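\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Observability on finitely many points for heat equations\\ with variable coefficients and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-negative solutions of heat equations in $\R^d$, $d\geq2$, with measurable symmetric conductivities whose eigenvalues lie in $[1,\mu]$, $\mu>1$. We characterize the finite sets whose values bound the value at a given point at the same time, for all such equations. The least number of points is a covering number of the sphere, and is at least $2\mu^{(d-1)/2}$. The $3^d$-point estimate of Wang, Zhang and Zhang fails in this class for every $\mu>1$; on the cube of half the side it holds if and only if $\mu\leq d/(d-1)$. An application to sign controllability is given.
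\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper studies the limits of a pointwise estimate of M.~Wang, C.~Zhang and L.~Zhang \cite{WZZ}. Let $Q_\lambda(k)$ be the closed cube of side $\lambda$ with center $k$. They proved in \cite[Theorem 2.1]{WZZ} that every solution of $\partial_tu=\Delta u$ with a non-negative initial datum in $L^2(\R^d)$ satisfies\footnote{The integer lattice is written $\mathbb N^d$ in that theorem.}
\begin{equation}\label{wzz}
u(t,x)\leq 2^{d-1}e^{\frac dt}\sum_{n\in Q_2(k)\cap\Z^d}u(t,n),\qquad t>0,\ k\in\Z^d,\ x\in Q_2(k).
\end{equation}
Their observability inequalities on $\Z^d$, which remove an error term from \cite{WWZ}, and their controllability theorem all rest on \eqref{wzz}. Both sides of \eqref{wzz} are evaluated at the same time. This separates it from the parabolic Harnack inequality, and indeed one observation point is not enough \cite[Remark 2.1]{WZZ}. Other known ways to observe a positive solution from a point use more information: that the solution vanishes on the lateral boundary of a cylinder \cite{FGS}, or an observation over a time interval \cite[Theorem 1.4]{LL}.

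For the Laplacian, estimates like \eqref{wzz} are explained by convexity. The function $e^{|x-x_0|^2/4t}u(t,x)$ is a positive superposition of exponentials, so it is log-convex in $x$. This is the flat case of Hamilton's matrix Harnack inequality \cite{Ham}. Thus $u(t,x_0)$ is bounded by the values of $u(t,\cdot)$ on any finite set whose convex hull contains $x_0$, and two points suffice. No such convexity is available for
\begin{equation}\label{heat}
\begin{cases}
\partial_tu=\dv(A(t,x)\nabla u)+V(x)u,\quad (t,x)\in\R^+\times\R^d;\\
u(0,x)=u_0(x)\in L^2(\R^d).
\end{cases}
\end{equation}
Throughout, $d\geq2$, $\mu>1$, and $A$ belongs to the class $\mathcal A_\mu$ of measurable real symmetric matrix functions with
$$
|\xi|^2\leq A(t,x)\xi\cdot\xi\leq\mu|\xi|^2,\qquad \xi\in\R^d.
$$
As in \cite{WZZ}, the potential is real-valued and $\|V\|_{L^p_{U,loc}}:=\sup_x\|V\|_{L^p(B_1(x))}<\infty$ for some $p>d/2$. The kernel of \eqref{heat} has two-sided Gaussian bounds on bounded time intervals (see \cite{Aro}), and such bounds are all that \cite{WZZ} needs in order to extend its $L^2$ inequality to potentials. We ask two questions about the pointwise estimate.
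\begin{description}
\item[(1)] For which finite sets $S$ is $u(t,x_0)$ bounded by a multiple of $\sum_{s\in S}u(t,s)$, for every $A\in\mathcal A_\mu$? In particular, how much of \eqref{wzz} survives?
\item[(2)] How many observation points are needed, if they may be placed anywhere other than $x_0$?
\end{description}

The answers involve the following replacement for the convex hull.

\begin{definition}
Let $S\subset\R^d$ be finite and non-empty, and let $x_0\notin S$. A $1$-Lipschitz path $\gamma$, defined on $[0,\ell]$ or on $[0,\infty)$ and with $\gamma(0)=x_0$, is called \emph{safe} if
$$
\dist(\gamma(\sigma),S)>\frac{\sigma}{\sqrt\mu}\quad\text{for all $\sigma$ in its domain}.
$$
We say that $S$ \emph{$\mu$-encloses} $x_0$ if there is no safe path defined on $[0,\infty)$.
\end{definition}

One may think of pursuers who start from $S$, and of an evader who starts from $x_0$, is $\sqrt\mu$ times faster, and announces the route in advance. Enclosure means that every route to infinity can be intercepted.

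\begin{theorem}\label{thm-main}
Let $S\subset\R^d$ be finite and non-empty, with $0<r_0\leq|s-x_0|\leq R_0$ for all $s\in S$.
\begin{description}
\item[(i)] Suppose that $S$ $\mu$-encloses $x_0$. Then there is $C=C(d,\mu,p,\|V\|_{L^p_{U,loc}},r_0,R_0)$ such that, for all $A\in\mathcal A_\mu$ and $u_0\geq0$, the solution of \eqref{heat} satisfies
\begin{equation}\label{obs}
u(t,x_0)\leq e^{C(1+\frac1t)}\sum_{s\in S}u(t,s),\qquad t>0.
\end{equation}
\item[(ii)] Suppose that $S$ does not $\mu$-enclose $x_0$. Then there is $a:\R^d\to[1,\mu]$ with $a-1\in C_0^\infty(\R^d)$ such that, for $A=aI$, $V=0$ and every $t>0$,
\begin{equation}\label{fail}
\sup\Big\{\frac{u(t,x_0)}{\sum_{s\in S}u(t,s)}:\ 0\leq u_0\in C_0^\infty(\R^d),\ u_0\not\equiv0\Big\}=\infty.
\end{equation}
\item[(iii)] Given $T>0$, there is a measurable $a:\R^+\times\R^d\to[1,\mu]$, independent of $x_0$ and $S$, such that for $A=aI$ and $V=0$, \eqref{fail} holds at $t=T$ whenever $S$ does not $\mu$-enclose $x_0$.
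\end{description}
\end{theorem}

On the lattice, the condition can be computed exactly.

\begin{theorem}\label{thm-lattice}
Let $m\geq1$ be an integer and $1\leq\lambda\leq2m$. If
\begin{equation}\label{threshold}
\mu\leq1+\frac{(2m-\lambda)^2}{d-1},
\end{equation}
then there is $C=C(d,\mu,p,\|V\|_{L^p_{U,loc}},m,\lambda)$ such that, for all $A\in\mathcal A_\mu$ and $u_0\geq0$,
\begin{equation}\label{obs-lattice}
u(t,x)\leq e^{C(1+\frac1t)}\sum_{n\in Q_{2m}(k)\cap\Z^d}u(t,n),\qquad t>0,\ k\in\Z^d,\ x\in Q_\lambda(k).
\end{equation}
If \eqref{threshold} is false, then for $V=0$ and some smooth, scalar, time-independent $A\in\mathcal A_\mu$, the inequality \eqref{obs-lattice} fails at each $t>0$, whatever the constant.
\end{theorem}

The estimate \eqref{wzz} is the case $m=1$, $\lambda=2$, so it extends to no class $\mathcal A_\mu$ with $\mu>1$. The same $3^d$ points control the smaller cube $Q_1(k)$ precisely when $\mu\leq d/(d-1)$.

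To answer the second question, let $\mathcal N_d(\mu)$ be the least number of closed caps of angular radius $\arcsin\mu^{-1/2}$ which cover the unit sphere $\mathbb S^{d-1}$.

\begin{theorem}\label{thm-number}
For every $x_0$, there is a set $S\not\ni x_0$ of $\mathcal N_d(\mu)$ points for which \eqref{obs} holds for all $A\in\mathcal A_\mu$ and $u_0\geq0$. For the equation in (iii) of Theorem \ref{thm-main} and $t=T$, \eqref{fail} holds for every $x_0$ and every non-empty $S\not\ni x_0$ with fewer points. Moreover,
$$
\mathcal N_2(\mu)=\Big\lceil\frac{\pi}{\arcsin\mu^{-1/2}}\Big\rceil,\qquad
2\mu^{\frac{d-1}2}\leq\mathcal N_d(\mu)\leq C(d)\mu^{\frac{d-1}2}.
$$
\end{theorem}

We make three comments. First, for each fixed $\mu>1$ the required number of points is exponential in $d$, while two suffice for the Laplacian. The lower bound holds even if the points are chosen after the coefficient is known. The coefficient which shows this is only measurable, and depends on time and on the observation time $T$.

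Second, the example in (ii) is a thin channel of conductivity $\mu$ along a safe path, in a medium of conductivity $1$. It is suggested by Varadhan's distance asymptotics \cite{Var}. The hard case of (i) is the borderline one, such as equality in \eqref{threshold}, where the pursuers arrive exactly in time. There the best upper and lower Gaussian exponents cancel, and unbounded polynomial factors remain. We overcome them with a Poincar\'e inequality in the narrow passages between the pursuers.

Third, the geometry of interception is classical in pursuit games \cite{Isa}, and the planar count $\pi/\arcsin(\text{speed ratio})$ appears in work on a faster evader \cite{JQ,RK}. What is new, to our knowledge, is that this geometry decides the validity of \eqref{obs}.

Section 2 contains the proofs of Theorems \ref{thm-main}--\ref{thm-number}. Section 3 applies them to sign controllability by finitely many point impulses.

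\section{Proofs of main results}

We write $\kappa=\mu^{-1/2}\in(0,1)$. The open ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. The $L^2$ norm in space is $\|\cdot\|$. Until the end of the proof of (i) of Theorem \ref{thm-main}, constants depend only on the parameters listed there, unless stated otherwise.

We shall use the identity behind the weighted energy method \cite{Aro,Dav}. If $\psi$ is Lipschitz and $\phi=e^{-\psi}z$, then the symmetry of $A$ gives
\begin{equation}\label{davies}
A\nabla z\cdot\nabla(e^{-2\psi}z)=A\nabla\phi\cdot\nabla\phi-\phi^2A\nabla\psi\cdot\nabla\psi\geq|\nabla\phi|^2-\mu|\nabla\psi|^2\phi^2.
\end{equation}
We also need four standard facts. The first follows from the Sobolev inequality on unit cubes. For the second and third, see \cite{Mos,AS}.
\begin{description}
\item[(F1)] For $\phi\in H^1(\R^d)$, $\int|V|\phi^2\leq\frac14\|\nabla\phi\|^2+C\|\phi\|^2$. Hence \eqref{heat} has a unique energy solution, which is non-negative if $u_0$ is.
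\item[(F2)] Weak solutions of the equation in \eqref{heat} obey interior H\"older estimates, uniformly in $A\in\mathcal A_\mu$. If $0<r\leq1$ and $z$ is a weak solution in $(t-r^2,t]\times B_r(x)$, then
$$
|z(t,x)|\leq Cr^{-d/2}\sup_{t-r^2<t'<t}\|z(t')\|_{L^2(B_r(x))}.
$$
\item[(F3)] If $u_0\geq0$, $0<r\leq1$, $t\geq r^2$ and $|x-y|\leq Lr$, then $u(t,y)\leq C(L)u(t+r^2,x)$. In particular, $u>0$ for $t>0$ unless $u_0=0$.
\item[(F4)] Let $V=0$, and let $u$ be a weak solution with $u(0)$ smooth and positive and $e^{-b|x|}u\in C([0,T];L^2)\cap L^2(0,T;H^1)$ for some $b>0$. Then $u(T)$ is the locally uniform limit of $u_n(T)$, where the $u_n$ solve \eqref{heat} with non-negative data in $C_0^\infty(\R^d)$.
\end{description}
For (F4), let $u_n(0)$ be cut-offs of $u(0)$. By \eqref{davies},
$$
\|e^{-b|x|}(u-u_n)(t)\|\leq e^{\mu b^2t}\|e^{-b|x|}(u-u_n)(0)\|\to0,
$$
and (F2) gives the locally uniform convergence.

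The first lemma is a Harnack inequality with the exact Gaussian exponent. It is a variant of Moser's logarithmic estimate \cite{Mos}; for sharp exponents, compare \cite{LY,NS}. We include a proof because we need the loss to be polynomial.

\begin{lemma}\label{lem-harnack}
For each $L>0$ there is $N=N(L)$ such that, if $u_0\geq0$, $0<\tau\leq\min\{\frac14,\frac T2\}$ and $|x-y|\leq L$, then
$$
u(T-\tau,y)\leq\tau^{-N}e^{\frac{|x-y|^2}{4\tau}}u(T,x).
$$
\end{lemma}

\begin{proof}
We may assume $u>0$. Put $h=\ln u$, and fix a radial $\zeta\in C_0^\infty(B_1)$ with $\|\zeta\|=1$. For $t\in J:=[T-\tau+\tau^2,T-\tau^2]$ and $z\in\R^d$, set
\begin{gather*}
c(t)=x+\frac{T-t}{\tau}(y-x),\qquad r(t)=\min\{T-t,\,t-T+\tau\}^{1/2},\\
\eta(t,z)=r^{-d/2}\zeta\Big(\frac{z-c}{r}\Big),\qquad b(t,z)=c'+\frac{r'}{r}(z-c).
\end{gather*}
Then $\int\eta^2\dd z=1$ and $\partial_t(\eta^2)+\dv(\eta^2b)=0$. Since $u$ is continuous and positive, we may test the equation with $\eta^2/u$, using Steklov averages. Completing the square in $\eta\nabla h$, we get
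\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int\eta^2h
&=\int\Big(\eta^2A\nabla h\cdot\nabla h+\eta\nabla h\cdot(\eta b-2A\nabla\eta)+V\eta^2\Big)\\
&\geq\int\Big(-\frac14\eta^2A^{-1}b\cdot b+\eta b\cdot\nabla\eta-A\nabla\eta\cdot\nabla\eta+V\eta^2\Big).
\end{align*}
Here $A^{-1}\leq I$ and $|r'|=1/(2r)$. Since $\zeta$ is radial, $\int\eta^2|b|^2\leq|c'|^2+|r'|^2$. Also $\int\eta b\cdot\nabla\eta=-\frac d2\frac{r'}r$ and $\|\nabla\eta\|^2=Cr^{-2}$. With (F1), this gives
$$
\frac{\mathrm d}{\mathrm dt}\int\eta^2h\geq-\frac{|x-y|^2}{4\tau^2}-\frac C{r^2},\qquad\text{where}\quad\int_J\frac{\mathrm dt}{r^2}\leq2\ln\frac1\tau.
$$
At the left end of $J$, $\eta$ is supported in $B_{(L+1)\tau}(y)$, so $\int\eta^2h\geq\ln u(T-\tau,y)-C(L)$ by (F3). In the same way, $\int\eta^2h\leq\ln u(T,x)+C(L)$ at the right end. We integrate over $J$, and use $\tau\leq1/4$ to absorb the constants into $\tau^{-N}$.
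\end{proof}

In the next two lemmas, $x_0=0$ and $S$ $\mu$-encloses $0$. Put
$$
D(x)=\dist(x,S),\qquad c_0=\frac{\kappa r_0}2,\qquad R_1=\frac{R_0}{\sqrt{1-\kappa^2}}.
$$
For a safe path $\gamma:[0,\ell]\to\R^d$, with $\ell\geq0$, let
$$
J_\gamma(x)=\kappa\ell+\kappa|x-\gamma(\ell)|+\frac{|x-\gamma(\ell)|^2}{c_0}.
$$
Our weight is built from
$$
\Psi(x)=\inf_{\gamma\ \mathrm{safe}}J_\gamma(x),\qquad q=\Psi-D.
$$

\begin{lemma}\label{lem-weight}
For all $x,x'\in\R^d$,
\begin{gather}
\kappa|x|\leq\Psi(x)\leq\kappa|x|+\frac{|x|^2}{c_0},\qquad\Psi(x)\geq\frac{(|x|-R_1)_+^2}{c_0},\label{psi-size}\\
\Psi(x')\leq\Psi(x)+\Big(\kappa+\sqrt{8q_+(x)/c_0}\Big)|x'-x|+\frac{|x'-x|^2}{c_0}.\label{psi-slope}
\end{gather}
In particular, $\Psi$ is locally Lipschitz and $|\nabla\Psi|\leq\kappa+C\sqrt{q_+}$ almost everywhere.
\end{lemma}

\begin{proof}
The first two inequalities in \eqref{psi-size} follow from $|\gamma(\ell)|\leq\ell$ and from the choice $\ell=0$. If $|y|\geq R_1$ and $s\in S$, then
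\begin{equation}\label{radial}
\frac{y}{|y|}\cdot\frac{y-s}{|y-s|}\geq\sqrt{1-\frac{R_0^2}{|y|^2}}\geq\kappa.
\end{equation}
So a safe path which ends outside $B_{R_1}$ stays safe for ever if it is continued radially outwards at unit speed. By enclosure, all safe paths end in $B_{R_1}$. This gives the last inequality in \eqref{psi-size}.

Now let $\gamma:[0,\ell]\to\R^d$ be safe, and put $r=|x-\gamma(\ell)|$. Let $\tilde\gamma$ be $\gamma$ followed by the segment to $x$ at unit speed. We claim that
\begin{equation}\label{claim}
\text{if $\tilde\gamma$ is not safe, then}\quad D(x)\leq\kappa(\ell+r)+\frac{r^2}{2c_0}=J_\gamma(x)-\frac{r^2}{2c_0}.
\end{equation}
Let $\xi$ be the direction of the segment. Let $y=\tilde\gamma(\ell+r_1)$, $0<r_1\leq r$, be the first point at which safety fails, and let $s\in S$ be nearest to $y$. Then
$$
|y-s|=\kappa(\ell+r_1)\geq\kappa|y|\geq\kappa(r_0-|y-s|),
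$$
so $|y-s|\geq c_0$. The function $|\tilde\gamma(\sigma)-s|-\kappa\sigma$ is positive for $\sigma<\ell+r_1$ and vanishes at $\ell+r_1$. Hence $\xi\cdot(y-s)\leq\kappa|y-s|$. Since $x=y+(r-r_1)\xi$, the concavity of the square root gives
$$
|x-s|\leq|y-s|+(r-r_1)\frac{\xi\cdot(y-s)}{|y-s|}+\frac{(r-r_1)^2}{2|y-s|}\leq\kappa(\ell+r)+\frac{r^2}{2c_0}.
$$
This proves \eqref{claim}.

If instead $\tilde\gamma$ is safe, then it ends at $x$ and $J_{\tilde\gamma}(x)\leq J_\gamma(x)$. Therefore, for each $\varepsilon>0$, there is a safe $\gamma$ with
$$
J_\gamma(x)\leq\Psi(x)+\varepsilon,\qquad r^2\leq2c_0(q_+(x)+\varepsilon).
$$
For this path,
$$
\Psi(x')\leq J_\gamma(x')\leq J_\gamma(x)+\Big(\kappa+\frac{2r}{c_0}\Big)|x'-x|+\frac{|x'-x|^2}{c_0}.
$$
Letting $\varepsilon\to0$ gives \eqref{psi-slope}. The last assertion follows because $q$ is locally bounded.
\end{proof}

Fix $R\geq\max\{1,R_0\}$ with $(R-R_1)_+^2\geq8c_0R$, and put $\Omega=B_{2R}$. Then
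\begin{equation}\label{far}
\Psi\geq8R\ \text{ outside }B_R,\qquad D\leq4R\ \text{ in }B_{3R}.
\end{equation}
For $\theta>0$, define
$$
\psi(\theta,x)=\frac{\Psi(x)^2}{4\theta},\qquad W(\theta,x)=\theta^{-3}\,\mathbf 1_{\{q\geq\theta^{9/10}\}}(x).
$$
Note that $W$ is non-increasing in $\theta$. The weight $\psi$ may violate the inequality $\partial_\theta\psi+\mu|\nabla\psi|^2\leq0$ which the energy method requires. The next lemma shows that the absorption $W$ repairs this, although it acts only on part of the set $\{q>0\}$.

\begin{lemma}\label{lem-poincare}
There is $\theta_0\in(0,\frac12]$ such that, for $0<\theta\leq\theta_0$ and $\phi\in H_0^1(\Omega)$,
$$
\int_\Omega\big(\partial_\theta\psi+\mu|\nabla\psi|^2\big)\phi^2\dd x\leq\frac14\|\nabla\phi\|^2+\int_\Omega W(\theta,x)\phi^2\dd x.
$$
\end{lemma}

\begin{proof}
Put $\beta=\theta^{9/10}$ and $M=4/(1-\kappa)$, and extend $\phi$ by zero. We first show that, for small $\beta$, each point of $\{0<q<\beta\}$ lies at distance $M\beta$ from the center of a ball of radius $\beta$ contained in $\{q\geq\beta\}$.

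Let $0<q(x)<\beta$. By \eqref{psi-size}, $D(x)\geq\kappa|x|-\beta\geq\kappa(r_0-D(x))-\beta$, so $D(x)\geq M\beta$ if $\beta$ is small. Move from $x$ a distance $M\beta$ towards a nearest point of $S$, and call the resulting point $x^*$. For $y\in B_\beta(x^*)$,
$$
D(y)\leq D(x)-(M-1)\beta,\qquad|x-y|\leq(M+1)\beta.
$$
If $q(y)<\beta$, then \eqref{psi-slope}, based at $y$, gives $\Psi(x)\leq\Psi(y)+\kappa(M+1)\beta+C\beta^{3/2}$. Thus
$$
q(y)\geq q(x)+\big(M-1-\kappa(M+1)\big)\beta-C\beta^{3/2}\geq2\beta-C\beta^{3/2},
$$
which is a contradiction for small $\beta$. Hence $B_\beta(x^*)\subset\{q\geq\beta\}$.

Tile $\R^d$ by cubes of side $\beta$. If a tile meets $\{0<q<\beta\}$, then the concentric cube $Q^*$ of side $(2M+3)\beta$ contains such a ball $B$. The Poincar\'e inequality on $Q^*$ gives $\int_{Q^*}\phi^2\leq C\beta^2\int_{Q^*}|\nabla\phi|^2+C\int_B\phi^2$. The cubes $Q^*$ have bounded overlap, so
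\begin{equation}\label{neck}
\int_{\{0<q<\beta\}}\phi^2\leq C\beta^2\|\nabla\phi\|^2+C\int_{\{q\geq\beta\}}\phi^2.
\end{equation}

Since $\mu\kappa^2=1$ and $\Psi$, $q$ are bounded on $\Omega$, Lemma \ref{lem-weight} gives
$$
\partial_\theta\psi+\mu|\nabla\psi|^2=\frac{\Psi^2}{4\theta^2}\big(\mu|\nabla\Psi|^2-1\big)\leq C\theta^{-2}\sqrt{q_+}\quad\text{a.e. in }\Omega.
$$
By \eqref{neck}, the integral to be estimated is at most
$$
C\theta^{-2}\beta^{5/2}\|\nabla\phi\|^2+C\theta^{-2}\int_{\{q\geq\beta\}}\phi^2=C\theta^{1/4}\|\nabla\phi\|^2+C\theta\int_\Omega W(\theta,x)\phi^2.
$$
The lemma follows for small $\theta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of (i) of Theorem \ref{thm-main}}]
Fix the observation time $T>0$. We may assume $x_0=0$ and $\max_{s\in S}u(T,s)=1$. By \eqref{psi-size}, after decreasing $\theta_0$ we have
\begin{equation}\label{near}
\Psi(x)\leq|x|\quad\text{and}\quad q(x)<0\qquad\text{for }x\in B_{\theta_0}.
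\end{equation}
Put $\tau_0=\frac12\min\{T,\theta_0\}$, $\tau_j=2^{-j}\tau_0$ and $I_j=[T-\tau_j,T-\tau_{j+1})$ for $j\geq0$. Lemma \ref{lem-harnack}, with $L=4R$, gives
\begin{equation}\label{barrier}
u(T-\tau,x)\leq\tau^{-N}e^{\frac{D(x)^2}{4\tau}},\qquad0<\tau\leq\tau_0,\ x\in B_{3R}.
\end{equation}

\emph{Step 1. Decomposition.} Take $\chi\in C_0^\infty(\Omega)$ with $0\leq\chi\leq1$ and $\chi=1$ on $B_R$. Set $\widetilde W(t,x)=W(T-t,x)$ and
$$
\mathcal Pz=\partial_tz-\dv(A\nabla z)-Vz+\widetilde Wz.
$$
Then $\mathcal P(\chi u)=f+\dv F$, where
$$
f=\widetilde W\chi u-A\nabla\chi\cdot\nabla u,\qquad F=-uA\nabla\chi.
$$
Let $z_j$ solve $\mathcal Pz_j=\mathbf 1_{I_j}(f+\dv F)$ in $(T-\tau_0,T)\times\Omega$ with zero lateral values. Its value at time $T-\tau_0$ is $\chi u(T-\tau_0)$ if $j=0$, and zero if $j\geq1$. These problems have unique energy solutions up to any time before $T$, since $\widetilde W$ is bounded there. By uniqueness, $z_j=0$ for $t\leq T-\tau_j$ when $j\geq1$, and
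\begin{equation}\label{sum}
\chi u=\sum_{j\geq0}z_j,
\end{equation}
the sum being finite for each $t<T$.

\emph{Step 2. Weighted energy.} Fix $j$. We evaluate $\psi$ at $\theta=T-t+\tau_j^2\leq\theta_0$, and put $\phi_j=e^{-\psi}z_j$. Testing with $e^{-2\psi}z_j$ and using \eqref{davies}, we get
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\phi_j\|^2+\|\nabla\phi_j\|^2+\int_\Omega\widetilde W\phi_j^2
&\leq\int_\Omega\big(\partial_\theta\psi+\mu|\nabla\psi|^2+V\big)\phi_j^2\\
&\quad+\mathbf 1_{I_j}\int_\Omega e^{-\psi}\big(f\phi_j-F\cdot\nabla\phi_j+\phi_jF\cdot\nabla\psi\big).
\end{align*}
Since $\theta\geq T-t$, we have $W(\theta,\cdot)\leq\widetilde W(t,\cdot)$. By Lemma \ref{lem-poincare} and (F1), the first integral on the right is at most $\frac12\|\nabla\phi_j\|^2+\int_\Omega\widetilde W\phi_j^2+C\|\phi_j\|^2$. Also $|\nabla\psi|\leq C/\tau_j$ on $I_j\times\Omega$. The inequalities of Young and Gronwall now give
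\begin{equation}\label{energy}
\sup_{t<T}\|\phi_j(t)\|^2\leq C\|\phi_j(T-\tau_0)\|^2+C\tau_j^{-2}\int_{I_j}\int_\Omega e^{-2\psi}\big(f^2+|F|^2\big)\dd x\dd t.
\end{equation}

\emph{Step 3. The sources are small.} Let $t=T-\tau\in I_j$. Then $\tau_j/2<\tau\leq\tau_j$ and $\frac1\tau-\frac1\theta\leq4$, so $\psi\geq\frac{\Psi^2}{4\tau}-C$ in $\Omega$. Where $\widetilde W\neq0$, we have
$$
\Psi^2-D^2=q(\Psi+D)\geq\tau^{9/10}\kappa(|x|+D)\geq\kappa r_0\tau^{9/10}.
$$
Together with \eqref{barrier}, this yields
$$
e^{-\psi}\widetilde W\chi u\leq C\tau_j^{-N-3}\exp\Big(-\frac{\kappa r_0}4\tau_j^{-1/10}\Big)\quad\text{on }I_j\times\Omega.
$$
The other source terms contain $\nabla\chi$. Where $\nabla\chi\neq0$, \eqref{far} gives $e^{-\psi}\leq Ce^{-16R^2/\tau_j}$. On the other hand, we may test \eqref{heat} on $I_j$ with $\tilde\chi^2u$, where $\tilde\chi\in C_0^\infty(B_{3R})$ equals $1$ on $\Omega$. By (F1), \eqref{barrier} and \eqref{far},
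$$
\|u\|_{L^2(I_j\times\Omega)}+\|\nabla u\|_{L^2(I_j\times\Omega)}\leq C\sup_{I_j\times B_{3R}}u\leq C\tau_j^{-N}e^{8R^2/\tau_j}.
$$
Finally, $\|\phi_0(T-\tau_0)\|\leq e^{C/\tau_0}$ by \eqref{barrier}. So \eqref{energy} implies, for some $c>0$,
\begin{equation}\label{small}
\sup_{t<T}\|\phi_0(t)\|\leq e^{C/\tau_0},\qquad\sup_{t<T}\|\phi_j(t)\|\leq C\exp\big(-c\tau_j^{-1/10}\big)\quad(j\geq1).
\end{equation}

\emph{Step 4. Summation.} By \eqref{near}, the functions $\widetilde W$, $f$ and $F$ vanish for $x\in B_{\tau_j}$. Thus $z_j$ solves the equation in \eqref{heat} on $(T-\tau_0,T)\times B_{\tau_j}$. On this set $\psi\leq1/4$, because $\theta\geq\tau_j^2$. For $T-\tau_0/2<t<T$, we apply (F2) with $r=\tau_j$ to each term of \eqref{sum}. By \eqref{small},
$$
u(t,0)\leq C\tau_0^{-d/2}e^{C/\tau_0}+C\sum_{j\geq1}\tau_j^{-d/2}\exp\big(-c\tau_j^{-1/10}\big)\leq e^{C'/\tau_0}.
$$
Letting $t\to T$ gives \eqref{obs}.
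\end{proof}

We turn to the examples. They are perturbations of the plane waves $e^{K^2t+K\nu\cdot x}$ with $K\to\infty$. In their construction, constants may depend on the coefficient and on the sets involved, but not on $K$.

\begin{lemma}\label{lem-wave}
Let $a:\R^d\to[1,\mu]$ with $a-1\in C_0^\infty(\R^d)$. Let $\nu\in\mathbb S^{d-1}$ and $b\in\R$ satisfy $\nu\cdot x\leq b$ on $\supp(a-1)$. For $K\geq1$, the equation $\dv(a\nabla w)=K^2w$ has a smooth positive solution
$$
w_K=e^{K\nu\cdot x}+h_K,\qquad h_K\in H^1(\R^d),\quad\|h_K\|\leq Ce^{Kb}.
$$
The function $g_K=K^{-1}\ln w_K$ has the following properties.
\begin{description}
\item[(a)] $|\nabla g_K|\leq(1+o(1))a^{-1/2}$ as $K\to\infty$, uniformly in $\R^d$.
\item[(b)] For large $K$, every unit ball in $\{\nu\cdot x\geq b+1\}$ contains a point where $g_K\geq b$.
\end{description}
\end{lemma}

\begin{proof}
By the Lax--Milgram theorem, there is $h_K\in H^1(\R^d)$ with
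$$
K^2h_K-\dv(a\nabla h_K)=\dv\big((a-1)\nabla e^{K\nu\cdot x}\big).
$$
Testing with $h_K$ gives $K^2\|h_K\|^2+\|\nabla h_K\|^2\leq CKe^{Kb}\|\nabla h_K\|$, and so $\|h_K\|\leq Ce^{Kb}$. By interior estimates, $h_K$ is smooth and tends to zero at infinity. If $w_K$ took a negative value, it would attain a negative minimum, which the equation forbids. Since $w_K\notin L^2$, it is not zero, and the strong maximum principle gives $w_K>0$. Each unit ball contains a point where $|h_K|\leq Ce^{Kb}$, and (b) follows.

For (a), take any $K_n\to\infty$ and $x_n\in\R^d$, and set
$$
v_n(y)=\frac{w_{K_n}\big(x_n+\sqrt{a(x_n)}\,y/K_n\big)}{w_{K_n}(x_n)}.
$$
Then $\dv(a_n\nabla v_n)=v_n$, where $a_n\to1$ in $C^\infty_{loc}$. By the elliptic Harnack inequality and Schauder estimates, a subsequence converges in $C^2_{loc}$ to some $v\geq0$ with $\Delta v=v$ and $v(0)=1$. As $|\nabla v_n(0)|=\sqrt{a(x_n)}|\nabla g_{K_n}(x_n)|$, it remains to recall why $|\nabla v(0)|\leq1$.

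For $\xi\in\mathbb S^{d-1}$ and $\rho>0$, we have the mean value formulas
\begin{align*}
\int_{\mathbb S^{d-1}}v(\rho\omega)\dd\omega&=\int_{\mathbb S^{d-1}}\cosh(\rho\xi\cdot\omega)\dd\omega,\\
\int_{\mathbb S^{d-1}}(\xi\cdot\omega)v(\rho\omega)\dd\omega&=\partial_\xi v(0)\int_{\mathbb S^{d-1}}(\xi\cdot\omega)\sinh(\rho\xi\cdot\omega)\dd\omega.
\end{align*}
In each formula, both sides are regular solutions of the same Bessel-type equation with the same leading term at $\rho=0$. Since $v\geq0$, the second line is bounded in modulus by the first. The quotient of the two integrals on the right tends to $1$ as $\rho\to\infty$, so $|\partial_\xi v(0)|\leq1$.
\end{proof}

\begin{lemma}\label{lem-channel}
If $S$ does not $\mu$-enclose $x_0$, then there are $a$ and $\nu$ as in Lemma \ref{lem-wave}, and $\rho>0$, such that
$$
\lim_{K\to\infty}\frac{\min\{w_K(x):|x-x_0|\leq\rho\}}{\max\{w_K(x):\dist(x,S)\leq\rho\}}=\infty.
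$$
\end{lemma}

\begin{proof}
Let $x_0=0$, and let $\gamma$ be a safe path on $[0,\infty)$. It is unbounded. By \eqref{radial}, we may assume that it ends with an outward radial ray, run at unit speed in a direction $\nu$. As $\kappa<1$, we can fix $\ell$ so large that $P=\gamma(\ell)$ maximizes $\nu\cdot x$ on $\Gamma=\gamma([0,\ell])$ and
$$
\nu\cdot P-\kappa\ell\geq R_0+5.
$$
By compactness, there is $\varepsilon\in(0,1)$ such that
\begin{equation}\label{margin}
\dist(\gamma(\sigma),S)\geq\kappa\sigma+3\varepsilon,\qquad0\leq\sigma\leq\ell.
\end{equation}
Choose a smooth $a:\R^d\to[1,\mu]$ with $a=\mu$ on $\Gamma$ and $\supp(a-1)\subset\Gamma+B_\varepsilon$. We apply Lemma \ref{lem-wave} with $b=\nu\cdot P+1$.

By (b), $g_K\geq b$ at some point of $B_1(P+3\nu)$. We integrate (a) along the segment from this point to $P$, and then along $\gamma$, where $a^{-1/2}=\kappa$. This gives $g_K(0)\geq b-4-\kappa\ell-o(1)\geq R_0+1$ for large $K$. Hence
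\begin{equation}\label{direct}
e^{K\nu\cdot s}\leq e^{-K}w_K(0),\qquad s\in S.
\end{equation}

Next, let $z\in\supp(a-1)$, and choose $\sigma\leq\ell$ with $|z-\gamma(\sigma)|\leq\varepsilon$. By (a) and \eqref{margin},
\begin{equation}\label{leak}
g_K(z)\leq g_K(0)+\kappa\sigma+\varepsilon+o(1),\qquad\dist(z,S)\geq\kappa\sigma+2\varepsilon,
\end{equation}
uniformly in $z$. We have $(K^2-\Delta)h_K=\dv((a-1)\nabla w_K)$. The Green function $G_K(x)=K^{d-2}G_1(Kx)$ of $K^2-\Delta$ satisfies $|\nabla G_K(x)|\leq CK^{d-1}e^{-K|x|}$ for $|x|\geq\varepsilon$. Also $|\nabla w_K|\leq2Kw_K$ for large $K$. So, for $s\in S$, \eqref{leak} gives
$$
|h_K(s)|\leq CK^d\max_{z\in\supp(a-1)}e^{-K|z-s|}w_K(z)\leq e^{-K(\varepsilon-o(1))}w_K(0).
$$
With \eqref{direct}, we obtain $g_K(s)\leq g_K(0)-\varepsilon+o(1)$ for all $s\in S$. By (a), the conclusion holds with $\rho=\varepsilon/3$.
\end{proof}

\begin{proof}[\textbf{Proof of (ii) of Theorem \ref{thm-main}}]
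Take $a$ from Lemma \ref{lem-channel}. The function $e^{K^2t}w_K(x)$ solves $\partial_tu=\dv(a\nabla u)$. For it, the quotient in \eqref{fail} does not depend on $t$ and tends to infinity with $K$. Now apply (F4).
\end{proof}

\begin{proof}[\textbf{Proof of (iii) of Theorem \ref{thm-main}}]
We use the Baire category theorem. Let $X$ be the set of measurable functions $a:(0,T)\times\R^d\to[1,\mu]$, identified when they agree a.e. It is complete for the metric $\iint|a-a'|e^{-|x|}\dd x\dd t$. We extend each $a\in X$ by $1$ for $t\geq T$.

Consider pairs $(E_0,E_1)$ of non-empty finite unions of closed balls with rational centers and radii. Call such a pair \emph{bad} if $\min_{E_0}w_K/\max_{E_1}w_K\to\infty$ for some coefficient $a_*(x)$ and direction $\nu$ as in Lemma \ref{lem-wave}. There are countably many bad pairs. By Lemma \ref{lem-channel}, whenever $S$ does not $\mu$-enclose $x_0$, there is a bad pair with $x_0\in E_0$ and $S\subset E_1$.

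Fix a bad pair and an integer $n\geq1$. Let $\mathcal O$ be the set of $a\in X$ for which some solution with $A=aI$, $V=0$ and $0\leq u_0\in C_0^\infty(\R^d)$ satisfies
$$
\min_{E_0}u(T,\cdot)>n\max_{E_1}u(T,\cdot).
$$
Any $a$ which lies in all of these countably many sets has the property in (iii). So it is enough to show that $\mathcal O$ is open and dense.

\emph{Openness.} Let $a_k\to a$ in $X$, and let $u_k$ and $u$ be the solutions with a common initial datum. The energy inequality and dominated convergence give
$$
\sup_{t\leq T}\|u_k(t)-u(t)\|\leq\|(a_k-a)\nabla u\|_{L^2((0,T)\times\R^d)}\to0.
$$
By the uniform H\"older estimates in (F2), $u_k(T)\to u(T)$ locally uniformly. Thus $\mathcal O$ is open.

\emph{Density.} Consider those $a\in X$ which, for some $\varepsilon\in(0,T)$ and $b>0$, equal $1$ for $|x|\geq b$ and equal $a_*(x)$ for $T-\varepsilon<t<T$. They are dense in $X$, and we show that each of them belongs to $\mathcal O$. Let $H_K$ be the energy solution of
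$$
\partial_tH_K-\dv(a\nabla H_K)=\dv\big((a-1)\nabla e^{K^2t+K\nu\cdot x}\big),\qquad H_K(0)=0.
$$
Then $\|H_K(t)\|\leq Ce^{K^2t+Kb}$, and $U_K=e^{K^2t+K\nu\cdot x}+H_K$ solves $\partial_tU=\dv(a\nabla U)$. On $[T-\varepsilon,T]$, the difference
$$
U_K-e^{K^2t}w_K=H_K-e^{K^2t}h_K
$$
is an energy solution of the same homogeneous equation, so its $L^2$ norm does not increase. By (F2),
$$
\sup_{x\in\R^d}\big|e^{-K^2T}U_K(T,x)-w_K(x)\big|\leq Ce^{-\varepsilon K^2+Kb}.
$$
By (a) and (b) of Lemma \ref{lem-wave}, $w_K\geq e^{-CK}$ on $E_0\cup E_1$ for large $K$. Hence $e^{-K^2T}U_K(T)/w_K\to1$ uniformly on this set, and $\min_{E_0}U_K(T)/\max_{E_1}U_K(T)\to\infty$. By (F4), $a\in\mathcal O$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-lattice}}]
By translation, we may take $k=0$. Put $g=m-\lambda/2$ and $h=\sqrt{d-1}/2$. Then \eqref{threshold} reads
\begin{equation}\label{gh}
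\frac{h^2}{g^2+h^2}\leq\kappa^2.
\end{equation}

Suppose that \eqref{gh} holds, so that $g>0$. Let $x_0\in Q_\lambda(0)$ and $S=\Z^d\cap\partial Q_{2m}(0)$. We show that $S$ $\mu$-encloses $x_0$. A safe path on $[0,\infty)$ would reach a point $y=\gamma(\sigma)$ at distance $b=h^2/g$ from $Q_{2m}(0)$, and necessarily $\sigma\geq g+b$. Let $y'$ be the point of the cube nearest to $y$. Round each coordinate of $y'$ to a nearest integer, and call the result $s$. The vector $y-y'$ is non-zero, and its non-zero coordinates are among those where $y'$ equals $\pm m$. Rounding leaves these coordinates unchanged. Hence $s\in S$, $|y'-s|\leq h$, and $y-y'$ is orthogonal to $y'-s$. Therefore
$$
|y-s|^2\leq b^2+h^2=\frac{h^2}{g^2+h^2}(g+b)^2\leq\kappa^2\sigma^2,
$$
and the path is not safe. Now (i) of Theorem \ref{thm-main}, with $r_0=g$ and $R_0=2m\sqrt d$, gives \eqref{obs-lattice}.

Suppose that \eqref{gh} is false. Take $S=\Z^d\cap Q_{2m}(0)$ and
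$$
x_0=\Big(\frac\lambda2,\frac12,\dots,\frac12\Big)\in Q_\lambda(0)\setminus S,\qquad\gamma(\sigma)=x_0+(\sigma,0,\dots,0).
$$
For $n\in S$ and $\sigma>0$, the Cauchy--Schwarz inequality gives
$$
|\gamma(\sigma)-n|^2\geq(\sigma-g)_+^2+h^2\geq\frac{h^2}{g^2+h^2}\sigma^2>\kappa^2\sigma^2.
$$
Thus $\gamma$ is safe, and (ii) of Theorem \ref{thm-main} applies.
\end{proof}

\begin{remark}
The threshold concerns the pointwise estimate only. Given any $\mu>1$, take $\lambda=1$ and choose $m$ so that \eqref{threshold} holds. Squaring \eqref{obs-lattice}, integrating over $Q_1(k)$ and summing in $k$, as in \cite{WZZ}, we obtain
$$
\int_{\R^d}u^2(t,x)\dd x\leq e^{C(1+\frac1t)}\sum_{n\in\Z^d}u^2(t,n),\qquad t>0,
$$
for all $A\in\mathcal A_\mu$ and $u_0\geq0$. For $d\geq2$, this also removes the factor $e^{Ct}$ from \cite[Theorem 1.2]{WZZ}.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-number}}]
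Let $x_0=0$ and $\alpha=\arcsin\kappa$. If $S$ $\mu$-encloses $0$, then no ray $\sigma\mapsto\sigma\xi$ with $\xi\in\mathbb S^{d-1}$ is safe. So for each $\xi$ there are $s\in S$ and $\sigma>0$ with $|\sigma\xi-s|\leq\sigma\sin\alpha$. The angle between $\xi$ and $s$ is then at most $\alpha$. Thus the caps of radius $\alpha$ about the points $s/|s|$ cover the sphere, and $S$ has at least $\mathcal N_d(\mu)$ points.

Conversely, let $S\subset\mathbb S^{d-1}$ be the set of centers of such a covering. A safe path on $[0,\infty)$ would pass through a point $\gamma(\sigma)=\xi/\cos\alpha$, with $|\xi|=1$ and $\sigma\geq1/\cos\alpha$. Choosing $s\in S$ with $s\cdot\xi\geq\cos\alpha$, we find
$$
|\gamma(\sigma)-s|^2\leq\frac1{\cos^2\alpha}-1=\tan^2\alpha\leq\kappa^2\sigma^2.
$$
Hence $S$ $\mu$-encloses $0$. The first two assertions now follow from (i) and (iii) of Theorem \ref{thm-main}.

For $d=2$, the caps are closed arcs of length $2\alpha$, which gives the formula for $\mathcal N_2(\mu)$. In general,
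$$
\int_0^\alpha\sin^{d-2}\vartheta\dd\vartheta=\kappa^{d-1}\int_0^1\frac{r^{d-2}\dd r}{\sqrt{1-\kappa^2r^2}}\leq\kappa^{d-1}\int_0^{\pi/2}\sin^{d-2}\vartheta\dd\vartheta.
$$
So one cap covers at most the fraction $\kappa^{d-1}/2$ of the sphere, which is the lower bound. For the upper bound, center the caps at a maximal $\alpha$-separated subset of the sphere. It has at most $C(d)\alpha^{1-d}\leq C(d)\kappa^{1-d}$ points.
\end{proof}

\begin{remark}
The proof and a dilation show that a finite subset of a sphere $\mu$-encloses the center if and only if the corresponding caps cover. For example, in the plane, \eqref{obs} holds throughout $\mathcal A_\mu$ for the center and the vertices of a regular $n$-gon if and only if $\mu\leq1/\sin^2(\pi/n)$. For the triangle, the square and the hexagon, the thresholds are $4/3$, $2$ and $4$.
\end{remark}

\section{Applications to controllability}

By \cite[Theorem 3.1]{WZZ}, one impulse on the whole of $\Z^d$ steers any $L^2$ solution of the heat equation to a non-negative state. Distributed controls with this aim are studied in \cite{LeB}. Here we ask when finitely many point impulses can do the same for a localized state. Since localization is lost at positive times, the impulse acts at time zero.

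Let $S\subset\R^d$ be finite and non-empty, and let $T>0$. For a real $y_0\in L^2(\R^d)$ and $v=(v_s)\in\R^S$, consider
\begin{equation}\label{control}
\begin{cases}
\partial_ty=\dv(A\nabla y)+Vy&\text{in }(0,T)\times\R^d,\\
y(0)=y_0+\sum_{s\in S}v_s\delta_s&\text{in }\R^d,
\end{cases}
\end{equation}
where $\delta_s$ is the Dirac measure at $s$. The final state is defined by transposition. For $\varphi_T\in L^2(\R^d)$, let $\varphi$ solve
$$
\partial_t\varphi+\dv(A\nabla\varphi)+V\varphi=0,\qquad\varphi(T)=\varphi_T.
$$
Then $\varphi(T-t,x)$ solves \eqref{heat} on $(0,T]$ with the matrix $A(T-t,x)$, which we extend by $I$ to an element of $\mathcal A_\mu$. By (F1) and (F2), there is a unique $y(T;v)\in L^2(\R^d)$ such that
\begin{equation}\label{dual}
\langle y(T;v),\varphi_T\rangle=\langle y_0,\varphi(0)\rangle+\sum_{s\in S}v_s\varphi(0,s)\quad\text{for all }\varphi_T\in L^2(\R^d).
\end{equation}

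\begin{theorem}\label{thm-control}
Let $\omega\subset\R^d$ be a non-empty bounded open set with $\overline\omega\cap S=\emptyset$.
\begin{description}
\item[(i)] Suppose that $S$ $\mu$-encloses every point of $\omega$. Then there is $C=C(d,\mu,p,\|V\|_{L^p_{U,loc}},S,\omega)$ such that, for all $A\in\mathcal A_\mu$, $T>0$ and $y_0\in L^2(\R^d)$ vanishing outside $\omega$, the control
$$
v_s=e^{C(1+\frac1T)}\|y_0\|_{L^1},\qquad s\in S,
$$
gives $y(T;v)\geq0$ a.e. in $\R^d$.
\item[(ii)] Otherwise, there are $y_0\in C_0^\infty(\omega)$ and a smooth $a:\R^d\to[1,\mu]$ such that, for $A=aI$ and $V=0$, the state $y(T;v)$ is negative on a set of positive measure for every $T>0$ and every $v\in\R^S$.
\end{description}
\end{theorem}

\begin{remark}
The control in (i) does not depend on $A$. In (ii), no control works even if $A$ is known and $T$ is large. For instance, let $S$ consist of the $3^d-1$ lattice points on $\partial Q_2(0)$, and let $\omega$ be the interior of $Q_1(0)$. By the proof of Theorem \ref{thm-lattice}, (i) applies when $\mu\leq d/(d-1)$. For larger $\mu$, the ray used in that proof stays safe after a small translation which moves its origin into $\omega$, so (ii) applies.
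\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-control}}]
(i) The same numbers $r_0$ and $R_0$ serve for all points of $\omega$. So for $\varphi_T\geq0$, (i) of Theorem \ref{thm-main} gives
$$
0\leq\varphi(0,x)\leq e^{C(1+\frac1T)}\sum_{s\in S}\varphi(0,s),\qquad x\in\omega.
$$
With the stated control, the right side of \eqref{dual} is non-negative for every $\varphi_T\geq0$. Hence $y(T;v)\geq0$.

(ii) Let $x_0\in\omega$ be a point which $S$ does not $\mu$-enclose, and take $a$ and $\rho$ from Lemma \ref{lem-channel}. Choose $y_0\in C_0^\infty(\omega\cap B_\rho(x_0))$ with $y_0\leq0$ and $\int y_0=-1$. Given $T$ and $v$, we apply (F4) to $e^{K^2t}w_K$ with $K$ large. This gives $0\leq\varphi_T\in C_0^\infty(\R^d)$ such that
$$
\min_{|x-x_0|\leq\rho}\varphi(0,x)>\Big(\sum_{s\in S}|v_s|\Big)\max_{s\in S}\varphi(0,s).
$$
By \eqref{dual}, $\langle y(T;v),\varphi_T\rangle<0$, so $y(T;v)$ is negative on a set of positive measure.
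\end{proof}

\end{document}
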